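# Information Leakage in Non-Preemptive Work-Conserving Schedulers with Unslotted Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job that finds a server idle is served at once, and every later departure in that busy period inherits its arrival time as an offset. We study the resulting timing side channel between a user, who sends unit-length jobs as a Poisson process of rate $\rho<1$, and an adaptive attacker, whose jobs have length $s$ and may be sent at any instant. Leakage is the fraction of the user's arrival entropy that the attacker learns, in the limit of fine time resolution. For every non-preemptive work-conserving scheduler, even a randomized one that knows which flow is the attacker, this fraction is at most $\frac{1-\rho}{1+s}$. It is at least $\frac1{1+s}-\rho$, and at least an absolute constant times $\frac{1-\rho}{1+s}$. Round robin leaks the least, because any attack on it can be reproduced on every other scheduler. Longest-queue-first, with ties going to the user, leaks the most. We determine the largest leakage at all loads. We determine the smallest in an explicit light-load region, which for equal job lengths includes $\rho\le0.08$.

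## I. Introduction

Processes that share a resource can signal to each other through timing [1], and they can also give away information without meaning to. A client who times his own jobs can learn about the traffic of a neighbor in a cloud server [2] or a home router [3]. A scheduler can close this *timing side channel* by idling while jobs wait, at a cost in delay. It is therefore important to know how much privacy a work-conserving scheduler can offer.

Kadloor and Kiyavash [4] showed that it offers little when the attacker's jobs can be arbitrarily small. Gong and Kiyavash [5] then asked whether forbidding small jobs would help. They studied a slotted queue in which every job takes one slot, and there the choice of scheduler is decisive. Longest-queue-first (LQF) reveals the whole arrival process of the user, whereas strict priority for the attacker plainly reveals nothing.

The slotted model makes two changes at once. It makes the job lengths equal, and it aligns every arrival with a service boundary. A link that enforces a packet length need not align arrivals. This leads us to ask: *how much privacy comes from the job length alone, and how much does the scheduler matter once the slots are removed?*

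We answer this for non-preemptive work-conserving schedulers, a Poisson user with unit-length jobs and load $\rho$, and attacker jobs of length $s$. We use the leakage ratio of [5] and let the time resolution tend to zero. Our contributions are as follows.

- We show that every scheduler has leakage ratio of order $\frac{1-\rho}{1+s}$, uniformly in $\rho$ and $s$. As $\rho\to0$, the ratios of all schedulers agree up to $O(\rho^2)$. For equal job lengths they are all $\frac12-\frac78\rho+O(\rho^2)$.
- We prove that round robin is the least informative scheduler, for all attacker job lengths and on every sample path. This extends the optimality of round robin in [4] beyond infinitesimal jobs and beyond a particular privacy metric.
- We prove that LQF, with ties going to the user, has the largest leakage ratio, and we compute that ratio at all loads.
- In an explicit light-load region we find an optimal attack on round robin, and with it the exact minimum leakage ratio over all schedulers.

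## II. Related Work

Queues were first analyzed as channels with a cooperating sender. The capacity of a single-server queue was studied in [6]. Covert channels between users of first-come-first-serve (FCFS) and round robin schedulers were studied in [7] and [8].

The continuous-time side channel with a Poisson user appears in [4] and [9], where privacy is the mean square error in estimating the number of jobs per clock period. The authors of [9] show that small probes defeat FCFS. They mention a minimum job size as a possible defense, and they refer to an earlier variant of their model with unit-size probes. The closest result to ours is the theorem of [4] that round robin is optimal among work-conserving schedulers for that error metric when probes are infinitesimal. Such probes do not disturb the queue. Ours do, so the attacker has to decide when a probe is worth sending.

The leakage ratio, and the plan of comparing schedulers by it, come from [5]. That paper also reports a fraction of one half at low rates. It concerns a different model and a different limit, and we use none of its results. Schedulers that isolate clients on request were designed in [10], and the recovery of a periodic task's phase in a real-time system was demonstrated in [11]. Our fine-resolution limit is analogous to Rényi's information dimension [12].

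## III. Problem Formulation

### A. System Model

A unit-speed server starts empty at time $0$. The user sends jobs of length $1$ according to a Poisson process $N(t)$ of rate $\rho\in(0,1)$. The attacker sends jobs of length $s>0$, called *probes*, at times $A_1<A_2<\cdots$, finitely many in any bounded interval. They depart at times $D_1,D_2,\ldots$. He chooses each submission time using a private random seed and the departures he has seen.

A *scheduler* is any causal rule that never interrupts a job, never idles while a job waits, and serves each flow in order of arrival. It may be randomized, may remember the whole past, and may know which flow is the attacker.

A probe submitted at time $t$ takes effect after everything else that happens at $t$. Thus an attacker who reacts to a departure is too late to affect the choice made at that instant.

We do not limit the attacker's rate, so our upper bounds hold under any such limit. The attacks we construct leave the server idle for a positive fraction of the time.

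### B. Information Leakage Metric

Divide time into cells of length $\Delta\le1$, and let $\delta_i$ indicate that the user has an arrival in cell $i$. The $\delta_i$ are independent Bernoulli variables with mean $\lambda=1-e^{-\rho\Delta}$ and entropy $H(\lambda)$. The cells set the resolution of the secret and place no constraint on arrivals or service. Let $V_T$ consist of the attacker's seed and his submission and departure times up to $T$.

**Definition 1.** The *leakage ratio* of a scheduler $\pi$ is
$$\mathcal R_\pi=\lim_{\Delta\to0}\ \sup_{\text{attacks}}\ \limsup_{n\to\infty}\frac{I(\delta_1,\ldots,\delta_n;V_{n\Delta})}{nH(\lambda)}.$$

**Definition 2.** A *busy period* is a maximal interval without idle time. A user job is *exposed* if it opens a busy period that contains a probe. We say that the first probe of that busy period exposes it. Let $X_T$ be the number of exposed jobs that arrive by time $T$.

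The departure time of the exposing probe is the arrival time of the exposed job plus $s$ plus an integer. The next lemma says that, at fine resolution, nothing else matters.

**Lemma 3.1.** *For every scheduler the limit in Definition 1 exists, and*
$$\mathcal R_\pi=\sup_{\text{attacks}}\ \limsup_{T\to\infty}\frac{\mathbb E X_T}{\rho T}.$$

*Proof.* See Appendix A. ∎

## IV. Information Leakage in Non-Preemptive Work-Conserving Schedulers

We first show that $\mathcal R_{RR}\le\mathcal R_\pi\le\mathcal R_{LQF}$ for every scheduler $\pi$. We then evaluate both ends at light load, and finally show that they are within a constant factor at all loads.

Put $\Phi_T=\sup_{t\le T}|N(t)-\rho t|$. Doob's inequality gives $\mathbb E\Phi_T\le2\sqrt T$. If the user is alone and the queue starts empty, the unfinished work at time $t$ has the law of $\sup_{u\le t}(N(u)-u)$. It is therefore stochastically increasing in $t$, and its mean is at most $2\sqrt t$. It is positive with probability at most the stationary value $\rho$.

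Suppose that the server becomes free at time $0$ with $q$ user jobs waiting, and that the next probe is submitted at time $\tau$. Let $x(q,\tau)$ be the probability that this probe exposes a job, and let $v(q,\tau)$ be the expected idle time in $[0,\tau]$. Neither depends on the scheduler. An exposure needs an arrival during idle time, and it needs a queue that has restarted from empty to be busy. Hence
$$x(q,\tau)\le\rho\,v(q,\tau),\qquad x(q,\tau)\le\rho. \tag{1}$$
For $\tau\le1$,
$$x(0,\tau)=\rho\,v(0,\tau)=1-e^{-\rho\tau},\qquad x(q,\tau)=v(q,\tau)=0\quad(q\ge1). \tag{2}$$

### A. Longest-Queue-First

LQF serves the flow with more waiting jobs, and we give ties to the user. Let $\bar x(\tau)$ and $\bar v(\tau)$ be the averages of $x(q,\tau)$ and $v(q,\tau)$ when $q$ is Poisson with mean $\rho s$.

**Theorem 4.1.** *For every scheduler $\pi$, every $\rho\in(0,1)$ and every $s>0$,*
$$\mathcal R_\pi\le\mathcal R_{LQF}=\frac{1-\rho}{\rho}\,\sup_{\tau\ge0}\frac{\bar x(\tau)}{\bar v(\tau)+s}\le\frac{1-\rho}{1+s}.$$

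*Proof.* Denote the supremum by $\gamma^*$. By (1), $(1+s)\bar x\le\rho(\bar v+s)$, which gives the last inequality.

For the converse, fix a scheduler and an attack. We mark certain probes as *leading*, starting with the first probe. For the $j$th leading probe, let $\sigma_j$ be the first time from its submission onward at which the unfinished work equals $s$. The next leading probe is the first one submitted after $\sigma_j$. Any other probe shares a busy period with an earlier probe, so only leading probes expose jobs.

By time $\sigma_j$, every probe submitted so far has entered service. Indeed, a waiting probe would make up all the unfinished work and would start at that instant. The departure times of these probes are therefore determined by the seed and the history up to $\sigma_j$, and so is the submission time of the next leading probe. If no probe intervenes, the unfinished work at $\sigma_j+s$ is Poisson with mean $\rho s$, independently of that history.

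Fix $T$. Let $\tau_j$ be the time from $\sigma_j+s$ until the next leading probe or until $T$, whichever is earlier. Given the history at $\sigma_j$, that probe exposes a job by time $T$ with probability at most $\bar x(\tau_j)$. The expected idle time in this stretch is $\bar v(\tau_j)$. Both quantities are taken to be zero if $\tau_j<0$.

Let $U_t$ be the total idle time up to $t$, and let $n_t$ be the number of $j$ with $\sigma_j\le t$. Summing the inequality $\bar x\le\gamma^*(\bar v+s)$ gives
$$\mathbb EX_T\le2+\gamma^*\,\mathbb E[U_T+sn_T].$$
The term $2$ allows for the first probe and for a probe submitted after $T$.

At any time $t\le T$ when the unfinished work is at most $s$, conservation of work gives
$$U_t+sn_t\le t-N(t)+s\le(1-\rho)T+\Phi_T+s.$$
Since $U_t+sn_t$ increases only at such times, the last bound also holds for $U_T+sn_T$. Lemma 3.1 now gives $\mathcal R_\pi\le(1-\rho)\gamma^*/\rho$.

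For achievability, let the attacker wait a fixed time $\tau$ after each departure and then send a probe. LQF starts a lone probe only when no user job is waiting, so the starts of probes are regeneration times. On average, user jobs occupy a fraction $\rho$ of a cycle, and the rest has length $\bar v(\tau)+s$. The mean cycle length is thus $(\bar v(\tau)+s)/(1-\rho)$. By the renewal-reward theorem, jobs are exposed at rate $(1-\rho)\bar x(\tau)/(\bar v(\tau)+s)$. ∎

The functions in Theorem 4.1 are explicit. Write $P_j(\mu)=e^{-\mu}\mu^j/j!$. The classical ballot formulas for this queue [13] give the probabilities that the server is idle at $t$, and that it has emptied by $t$, as
$$e(t)=\sum_{j=0}^{\lfloor t\rfloor}\Big(1-\frac j{s+t}\Big)P_j(\rho(s+t)),\qquad F(t)=\sum_{j=0}^{\lfloor t\rfloor}\frac s{s+j}P_j(\rho(s+j)).$$
Then $\bar x=F-e$ and $\bar v(\tau)=\int_0^\tau e(t)\,dt$.

### B. Round Robin

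When both flows have waiting jobs, round robin serves the flow that was not served last. Postponing a probe until the previous probe departs does not change its schedule. We may therefore assume that $A_k\ge D_{k-1}$, with $D_0=0$. An attack is then a rule for choosing the *wait* $A_k-D_{k-1}$ from the seed and $D_1,\ldots,D_{k-1}$.

**Theorem 4.2.** *For every attack on round robin there is a second attack with the following properties. They hold against every scheduler $\pi$, and for every sequence of unit-length user jobs with long-run rate below one.*

1. *When his $k$th probe departs from $\pi$, the attacker can compute the first $k$ departure times of the original attack on round robin.*
2. *The two servers are idle at the same times, and the same user jobs are exposed.*

*This remains true if the probe length varies from probe to probe. In particular, $\mathcal R_{RR}\le\mathcal R_\pi$.*

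*Proof.* Let $s_k$ be the length of probe $k$. Unprimed times refer to round robin and primed times to $\pi$. Having computed $D_1,\ldots,D_{k-1}$, the second attacker finds $A_k$ and submits his probe at
$$A_k'=\max(A_k,D_{k-1}').$$
He has at most one probe in the system, so each probe is eventually served.

Let $n_k$ be the number of user jobs that round robin has completed by $D_k$. Along with Property 1, we prove by induction that there is an integer $m_k\ge0$ such that:

- $D_k'=D_k+m_k$, and $\pi$ has completed $n_k+m_k$ user jobs by $D'_k$;
- for $1\le l\le m_k$, user job $n_k+l$ has arrived by time $D_k+l-1$.

This holds for $k=0$ with $m_0=0$. For the inductive step, write $n=n_{k-1}$ and $m=m_{k-1}$. Unless probe $k$ intervenes, round robin serves jobs $n+1,\ldots,n+m$ back to back during $[D_{k-1},D_{k-1}']$.

*Case 1: $A_k<D_{k-1}'$.* At time $A_k$, round robin is serving job $n+j$, where $j=\lfloor A_k-D_{k-1}\rfloor+1\le m$. Hence $D_k=D_{k-1}+j+s_k$, which the attacker can compute.

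Starting at $D_{k-1}'$, scheduler $\pi$ serves some number $i\ge0$ of user jobs and then the probe. So $D_k'=D_k+m_k$ with $m_k=m+i-j\ge0$. For $l\le m+i$, job $n+l$ has arrived by $D_{k-1}+l-1$. For $l\le m$ this is the inductive hypothesis, and for $l>m$ it holds because $\pi$ starts the job at that time. Since $n_k=n+j$ and $D_k\ge D_{k-1}+j$, the second invariant follows.

*Case 2: $A_k\ge D_{k-1}'$.* At $D_{k-1}'$, both servers are free and have completed the same jobs. They therefore coincide until $A_k$.

If they are idle at $A_k$, then $D_k'=D_k=A_k+s_k$ and $m_k=0$. Otherwise the user job in service ends at some time $t\in(A_k,A_k+1]$. Then $D_k=t+s_k$ and $D_k'=D_k+i$, where $i$ is the number of further user jobs that $\pi$ serves before the probe. These jobs start at $t,t+1,\ldots$, so both invariants hold with $m_k=i$.

The attacker recovers $D_k$ as follows. If $D_k'=A_k+s_k$, then $D_k=D_k'$. Otherwise $D_k$ is the unique point of $(A_k+s_k,A_k+s_k+1]$ congruent to $D_k'$ modulo $1$. This completes the induction.

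All idle time of either server lies in the intervals $[D_{k-1}',A_k]$ of Case 2, where we allow $A_k=\infty$. The systems coincide on each such interval, and in both it falls between probes $k-1$ and $k$. This proves Property 2. The last assertion follows from Lemma 3.1. ∎

The second attacker need not know $\pi$. He reproduces the entire record of the first, so round robin is also optimal under any other privacy measure based on what can be inferred from the attacker's complete record.

### C. The Light-Load Region

Define
$$a=\rho(1+s),\qquad\theta=ae^{1-a},\qquad p=1-e^{-\rho}.$$

**Theorem 4.3.** *If $a<1$, then*
$$\mathcal R_{RR}\ge\frac{(1-a)p}{p+\rho se^{-\rho}}\ge\frac1{1+s}-\rho. \tag{3}$$
*If in addition*
$$s\theta\le(1-\theta)(1-a)\big(1-\tfrac32a\big), \tag{4}$$
*then waiting exactly one time unit after each departure is an optimal attack on both round robin and LQF, and*
$$\mathcal R_{RR}=\frac{(1-\rho)p}{p+\rho s\nu},\qquad\mathcal R_{LQF}=\frac{(1-\rho)p}{p+\rho se^{\rho s}}. \tag{5}$$
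*Here*
$$\nu=\frac{(1-\rho)(2+\kappa)+\rho p}{2-\rho(2+s)},\qquad\kappa=\frac{y_0^2-z_0^2(1-p+py_0)}{z_0(z_0-y_0)}, \tag{6}$$
*where $z_0$ is the unique root in $(-1,0)$ of $z+e^{\rho(1+s/2)(z-1)}=0$, and $y_0=e^{\rho(z_0-1)}$.*

For $s=1$, condition (4) holds whenever $\rho\le0.08$. At $\rho=0.08$, every scheduler has a leakage ratio between $0.4309$ and $0.4325$.

The proof uses two lemmas about round robin. Let $Q_k$ be the number of user jobs waiting at $D_k$. Let $\xi$ and $\eta$ be Poisson variables with means $\rho$ and $\rho s$. One user service changes the queue by the random map
$$f(q)=q-1+\xi\quad(q\ge1),\qquad f(0)=0,$$
with a fresh $\xi$ at each use. Under unit waits, a state $q\ge1$ moves to $f(f(q))+\eta$. Let $K(q)$ be the expected number of probes needed to reach state $0$ from $q$ under unit waits, with $K(0)=0$. Put $J(q)=\mathbb EK(q+\eta)$.

**Lemma 4.4.** *If $a<1$, then for all $q\ge0$,*
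$$K(q)\le\frac q{1-a},\qquad0\le J(q+1)-J(q)\le\frac1{1-a},\qquad\mathbb EJ(f(q))\le J(q).$$

*Proof.* See Appendix B. ∎

**Lemma 4.5.** *If $a<1$, then under any attack on round robin, $\mathbb P(Q_k\ge1\mid\text{seed},D_1,\ldots,D_k)\le\theta$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 4.3.* We first evaluate unit waits and then show that no other wait does better.

*Step 1: unit waits.* By (2), idling and exposure occur only from state $0$. The mean number of probes between visits to that state is
$$\nu=1+(1-p)J(0)+p\,\mathbb EJ(\xi).$$
Appendix D shows that this equals the expression in (6). A cycle between visits has on average $p$ exposures and $p/\rho$ idle time, so its mean length is $(p/\rho+s\nu)/(1-\rho)$. Jobs are therefore exposed at rate $(1-\rho)\gamma$, where
$$\gamma=\frac p{p/\rho+s\nu}.$$

Lemma 4.4 gives $1\le\nu\le(1-\rho+\rho p)/(1-a)$. The upper estimate yields the first inequality of (3), and $\rho e^{-\rho}\le p$ yields the second. Together with $p\le\rho$, these facts also give
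$$\frac{\rho(1-a)}{(1-\rho)(1+s)}\le\gamma\le\frac\rho{1+s}. \tag{7}$$

*Step 2: longer waits.* Assume (4), and set
$$\alpha=\frac{\rho(1-\frac32a)}{1+s},\qquad\beta=\frac{\rho s}{(1+s)(1-a)}.$$
Then $\alpha>0$, and (4) says that $\theta\beta\le(1-\theta)\alpha$. By (7),
$$\gamma(1-\rho)-\tfrac12\rho^2\ge\alpha,\qquad\rho-\gamma\le\beta,\qquad\frac{\gamma s}{1-a}\le\beta.$$

For $1\le\tau\le2$ we have $x(0,\tau)=1-e^{-\rho\tau}(1+\rho(\tau-1))$, whose derivative is at most $\rho^2(\tau-1)$. For $\tau\ge2$ we have $x(0,\tau)-p\le\rho-p\le\rho^2/2$. Thus $x(0,\tau)-x(0,1)\le\frac12\rho^2(\tau-1)$ for all $\tau\ge1$. Also $v(0,\tau)-v(0,1)\ge(1-\rho)(\tau-1)$. Using (1) as well, we obtain for $\tau\ge1$
$$x(0,\tau)-\gamma v(0,\tau)\le x(0,1)-\gamma v(0,1)-\alpha(\tau-1), \tag{8}$$
$$x(q,\tau)-\gamma v(q,\tau)\le\beta\,v(q,\tau)\le\beta(\tau-1)\qquad(q\ge1). \tag{9}$$

*Step 3: changing one wait.* Let $M(q,\tau)$ be the number of user jobs waiting when the probe starts, after a wait $\tau$ from state $q$. Define
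$$G(q,\tau)=x(q,\tau)-\gamma\big(v(q,\tau)+s\big)-\gamma s\,\mathbb EJ(M(q,\tau))+\gamma sK(q).$$
The definitions of $K$ and $\gamma$ give $G(q,1)=0$ for every $q$. We bound $G$ in four cases.

- Let $\tau<1$ and $q\ge1$. Then $M=f(q)$, so $G=\gamma s\,\mathbb E[J(f(f(q)))-J(f(q))]\le0$ by Lemma 4.4.

- Let $\tau<1$ and $q=0$. Then $G$ is affine in $1-e^{-\rho\tau}$. It is negative at $\tau=0$ and zero at $\tau=1$, so $G\le0$.

- Let $\tau>1$ and $q=0$. If the probe finds work $j+r$, with $j$ an integer and $0<r\le1$, then $M$ is $j$ plus a Poisson variable of mean $\rho r$. The conditional mean of $J(M)$ is nondecreasing in the work found. Between integers this follows from the monotonicity of $J$, and across integers from $\mathbb EJ(j+\xi)\le J(j+1)$. The work is stochastically increasing in $\tau$, so $\mathbb EJ(M(0,\tau))\ge\mathbb EJ(M(0,1))$. By (8), $G\le-\alpha(\tau-1)$.

- Let $\tau>1$ and $q\ge1$. Let $b$ count the jobs of the initial busy period that start at times $2,\ldots,\lfloor\tau\rfloor$. Then $M\ge\max(0,f(f(q))-b)$, so by Lemma 4.4 the mean of $J(M)$ is at most $\mathbb Eb/(1-a)$ below its value at $\tau=1$. The server is busy on $[0,b+1]$, so $b$ plus the idle time is at most $\tau-1$. By (9), $G\le\beta(v(q,\tau)+\mathbb Eb)\le\beta(\tau-1)$.

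The attacker chooses his wait from his own observations. By Lemma 4.5 and $\theta\beta\le(1-\theta)\alpha$, the conditional mean of $G(Q_k,\tau)$ given those observations is at most zero, whatever wait he chooses.

*Step 4: converse for round robin.* Fix $T$. Shorten any wait that would end after $T$ so that it ends at $T$, and stop at the first departure $D_n\ge T$. Then $n\le T/s+1$ and $D_n\le T+1+s$. Summing the inequalities from Step 3, the terms in $K$ telescope, and
$$\mathbb EX_T\le1+\gamma\,\mathbb E[U_{D_n}+sn]+\gamma s\,\mathbb EK(Q_n).$$
Conservation of work gives $U_{D_n}+sn=D_n-N(D_n)+Q_n$.

While user jobs are waiting, round robin starts one at least every $1+s$ time units. Since $\rho<1/(1+s)$, counting from the last time when none was waiting gives $Q_n\le2\Phi_{T+1+s}+2$. Hence $\mathbb EX_T\le(1-\rho)\gamma T+O(\sqrt T)$, which matches Step 1.

*Step 5: LQF.* Put $p'=e^{-\rho s}p$ and
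$$\gamma'=\frac{\bar x(1)}{\bar v(1)+s}=\frac{p'}{p'/\rho+s}.$$
Since $\rho(1-a)\le p'\le\rho$, the number $\gamma'$ satisfies (7). So (8) and (9) hold with $\gamma'$ in place of $\gamma$.

By (2), $\bar x/(\bar v+s)$ increases on $[0,1]$. For $\tau>1$, average (8) and (9) over a Poisson state, which is positive with probability at most $\rho s\le\theta$. This gives $\bar x(\tau)-\gamma'(\bar v(\tau)+s)\le0$. The supremum in Theorem 4.1 is therefore $\gamma'$, which proves (5). ∎

**Corollary 4.6.** *For fixed $s$, as $\rho\to0$, uniformly over all schedulers,*
$$\mathcal R_\pi=\frac1{1+s}-\frac{2+3s+2s^2}{2(1+s)^2}\,\rho+O(\rho^2).$$

*Proof.* Condition (4) holds for small $\rho$. The middle expression in (3) and the value of $\mathcal R_{LQF}$ in (5) both have this expansion. Apply Theorems 4.1 and 4.2. ∎

The leading term has a simple explanation. A probe keeps the server busy for time $s$, and arrivals during that time are hidden. The attacker can then leave the server free for one time unit without missing a job.

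### D. All Schedulers at All Loads

When $a\ge1$, the bound $\frac1{1+s}-\rho$ says nothing. An attacker who keeps probing a long busy period prolongs it, while one who waits too long misses the busy periods that follow. Waits that grow quadratically balance these two losses.

**Theorem 4.7.** *There is an absolute constant $c>0$ such that, for every scheduler $\pi$, every $\rho\in(0,1)$ and every $s>0$,*
$$\max\Big\{c\,\frac{1-\rho}{1+s},\ \frac1{1+s}-\rho\Big\}\le\mathcal R_\pi\le\frac{1-\rho}{1+s}.$$

*Proof.* In view of Theorems 4.1–4.3, it remains to prove the bound involving $c$ for round robin. Put
$$w=1+s,\qquad\epsilon=1-\rho,\qquad\ell=\min(w,1/\epsilon),\qquad m=\lceil648\,w\ell\rceil.$$

The attack proceeds in rounds. The $j$th wait of a round is $mj^2-\frac12$, and the round ends with the first probe whose wait contains idle time. The attacker can recognize this event. If the wait contains no idle time, the probe starts an integer time after the previous departure. Otherwise it almost surely does not.

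In the last wait of a round, the server first becomes idle an integer time after the previous departure. At least half a time unit then remains, and any arrival in the final half unit ensures an exposure. So, given the history at its start, each round exposes a job with probability at least $1-e^{-\rho/2}\ge3\rho/8$.

Appendix E shows that every round has mean duration at most $Cw/\epsilon$, for an absolute constant $C$. By Markov's inequality, each of the first $\lfloor\epsilon T/(2Cw)\rfloor$ rounds starts by time $T$ with probability at least $\frac12$. At most one round that starts by $T$ ends after $T$. Hence
$$\mathbb EX_T\ge\frac{3\rho}{16}\Big\lfloor\frac{\epsilon T}{2Cw}\Big\rfloor-1,$$
and Lemma 3.1 completes the proof. ∎

The constant that this proof gives is very small, and we have not tried to optimize it.

## V. Conclusion

We studied non-preemptive work-conserving schedulers with a Poisson user whose jobs have unit length and whose arrivals are not slotted. At fine resolution, the leakage is determined up to a constant factor by the load and the attacker's job length. Round robin is the best scheduler and LQF is the worst, but at light load they differ only at second order. The wide gap between schedulers in the slotted model thus depends on the alignment of arrivals with service boundaries.

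We have not found the exact leakage of round robin outside region (4), nor the best constant in Theorem 4.7. Our formulas concern fine timing, and they do not quantify the leakage of coarse features such as job counts. User jobs of varying length also remain to be studied.

## Appendix

### A. Proof of Lemma 3.1

Let $T=n\Delta$. Let $\Omega$ be the word that lists, in order, the starts of busy periods and the user and probe services completed by $T$. It uses three letters and has length at most $2T(1+1/s)+1$. So $H(\Omega)\le C_s(T+1)$, where $C_s$ depends only on $s$.

Let $\mathcal X$ be the set of cells that contain a job exposed by a probe departing by $T$. Since $\Delta\le1$, an exposed job is the first arrival in its cell. Hence $X_T-1\le|\mathcal X|\le X_T$. Any random set of cells with mean size $\mu$ has entropy at most
$$nH(\mu/n)\le\mu\log\frac{en}\mu\le\mu\log\frac1\Delta+T\log e. \tag{10}$$

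*Upper bound.* If $\delta_i=1$, let $F_i$ be the position of the first arrival within cell $i$. Otherwise let $F_i$ be an independent variable with that same conditional law. The seed and the sequence $\mathbf F$ are jointly independent of $\boldsymbol\delta=(\delta_1,\ldots,\delta_n)$.

The observation $V_T$ is a function of the seed, $\mathbf F$, $\mathcal X$ and $\Omega$. To see this, go through the busy periods that contain a probe departing by $T$. If a probe opens the period, its submission time follows from the seed and the earlier departures. If a user job opens it, the arrival time follows from the next element of $\mathcal X$ and from $\mathbf F$. Adding the job lengths listed in $\Omega$ gives the departure times. Thus
$$I(\boldsymbol\delta;V_T)\le H(\mathcal X)+H(\Omega)\le\mathbb E|\mathcal X|\log\frac1\Delta+T\log e+H(\Omega).$$

*Lower bound.* Subtracting job lengths from departure times shows that $\mathcal X$ is a function of $V_T$ and $\Omega$. Applying (10) to the occupied cells outside $\mathcal X$ gives
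$$H(\boldsymbol\delta\mid V_T)\le H(\Omega)+(n\lambda-\mathbb E|\mathcal X|)\log\frac1\Delta+T\log e.$$
Also $H(\boldsymbol\delta)\ge n\lambda\log(1/\Delta)$, because $\lambda\le\Delta$.

The two bounds show that $I(\boldsymbol\delta;V_T)=\mathbb E|\mathcal X|\log(1/\Delta)+O(T+1)$. The implied constant does not depend on $\Delta$, the scheduler or the attack. Finally, $H(\lambda)/\Delta\sim\rho\log(1/\Delta)$ as $\Delta\to0$, which proves the lemma. ∎

### B. Proof of Lemma 4.4

We use an argument like the least action principle for sandpiles [14]. Let $\xi_i$ be the number of arrivals during the $i$th user service, and $\eta_k$ the number during the $k$th probe. Fix caps $c_1,c_2,\ldots$.

A *plan* starts with $q\ge1$ jobs. Between probes $k-1$ and $k$ it serves at most $c_k$ user jobs, and it serves only jobs that are present. It stops when a probe ends with no job waiting. The *greedy* plan always serves as many jobs as it can. We claim that it stops no later than any other plan.

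Let $m_k$ be the least $u$ such that
$$q+\sum_{i\le u}(\xi_i-1)+\sum_{j<k}\eta_j=0.$$
If a plan has served $u_k$ jobs before probe $k$, then $u_k\le\min(u_{k-1}+c_k,m_k)$, with equality for the greedy plan. By induction, the greedy plan has the largest $u_k$. A plan stops at probe $k$ exactly when $u_k=m_k$ and $\eta_k=0$. This proves the claim.

With all caps equal to $2$, the greedy plan is the unit-wait attack. The plan that serves one job per probe changes the queue by $a-1$ per probe on average, so it uses $q/(1-a)$ probes on average. This bounds $K(q)$.

From $q+1$ jobs, one may first run the greedy plan while ignoring one job, and then serve one job per probe. Hence $K(q+1)\le K(q)+1/(1-a)$. The map $f$ is nondecreasing for each value of $\xi$, so $K$ is nondecreasing. Averaging over $\eta$ gives the two bounds on $J(q+1)-J(q)$.

Finally, take the caps $1,2,2,\ldots$. From $q\ge1$, the greedy plan uses $1+\mathbb EJ(f(q))$ probes on average. The plan that serves nothing before the first probe, and is greedy afterwards, uses $1+J(q)$. This gives the last inequality, which is trivial for $q=0$. ∎

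### C. Proof of Lemma 4.5

We prove the bound conditionally on the seed and the whole service schedule before $D_k$. This includes the attacker's observations.

Consider the last service before $D_k$ that either follows idle time or is a probe started at its submission time. No user job is waiting just after it starts. From then until $D_k$, services are back to back and no two probes are adjacent.

Cut this interval at the start of each later user service. The pieces have length at most $1+s$. Each cut reveals that a user job was waiting. The later probe starts reveal nothing more, because round robin forces them, and submission times are functions of the seed and earlier departures.

Hence $Q_k$ has the law of $Y_n$ given $Y_1,\ldots,Y_{n-1}\ge1$, for some $n$, where
$$Y_1=\zeta_1,\qquad Y_{j+1}=Y_j-1+\zeta_{j+1},$$
and the $\zeta_j$ are independent Poisson variables with means at most $a$.

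We use standard facts about the likelihood ratio order [15, Sec. 1.C]. It is preserved by conditioning on a common set, by shifts, and by adding an independent variable with a log-concave mass function. It implies the usual stochastic order, and Poisson laws increase in it with their means. All the laws here are log-concave, since truncation and convolution preserve log-concavity. By induction on $n$, raising every mean to $a$ can only increase $\mathbb P(Q_k\ge1)$.

When all the means equal $a$, the first index $B$ with $Y_B=0$ has the Borel law $\mathbb P(B=j)=e^{-aj}(aj)^{j-1}/j!$ [13]. Consequently
$$\frac{\mathbb P(B=j+1)}{\mathbb P(B=j)}=ae^{-a}\Big(1+\frac1j\Big)^{j-1}\le\theta.$$
Summing over $j\ge n$ gives $\mathbb P(B>n\mid B\ge n)\le\theta$. ∎

### D. Evaluation of $\nu$

By Lemma 4.4, the chain $Q_k$ under unit waits is positive recurrent. Let $(\mu_q)$ be its stationary law, so that $\nu=1/\mu_0$. Put $\Pi(z)=\sum_q\mu_qz^q$ and $y=e^{\rho(z-1)}$.

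The generating function of $M(q,1)$ is
$$\begin{cases}1-p+py,&q=0,\\ 1-p+\big(y-(1-p)\big)y/z,&q=1,\\ z^{q-2}y^2,&q\ge2.\end{cases}$$
Arrivals during the probe contribute a further factor $y^s$. Stationarity therefore gives
$$\Pi(z)\,(z^2-y^{2+s})=y^s\Big[\mu_0\big(z^2(1-p+py)-y^2\big)+\mu_1(1-p)\,z(z-y)\Big].$$

The function $z+e^{\rho(1+s/2)(z-1)}$ is increasing and changes sign on $(-1,0)$, so $z_0$ exists and is unique. The left side vanishes at $z_0$, which gives $\mu_1(1-p)=\kappa\mu_0$. Dividing by $z-1$ and letting $z\uparrow1$ gives
$$2-\rho(2+s)=\mu_0\big[(1-\rho)(2+\kappa)+\rho p\big].$$
This is (6). ∎

### E. Mean Duration of a Round

Call the user jobs that arrive during a service the *children* of the job or probe being served. The numbers of children are independent Poisson variables, whatever the order of service. We may therefore draw the family trees in advance.

*A moment bound.* Let $Z$ be the total size of the families of a random number of user jobs. Suppose this number is independent of the trees and has mean at most $hw$, where $h\ge1$. We claim that
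$$\mathbb EZ\le\frac{hw}\epsilon,\qquad\mathbb EZ^{1/3}\le3h^{2/3}(w\ell)^{1/3}. \tag{11}$$
The first bound holds because one family has mean size $1/\epsilon$. If $\ell=1/\epsilon$, the second follows by Jensen's inequality.

Suppose instead that $\ell=w$. The Laplace transform $\phi(u)$ of one family size satisfies $\phi=e^{-u+\rho(\phi-1)}$. So $u\ge-\ln\phi-(1-\phi)\ge\frac12(1-\phi)^2$, and hence
$$\mathbb E(1-e^{-uZ})\le\min(1,hw\sqrt{2u}).$$
Substituting this into the identity
$$Z^{1/3}=\frac1{3\Gamma(2/3)}\int_0^\infty(1-e^{-uZ})\,u^{-4/3}\,du$$
gives $\mathbb EZ^{1/3}\le3\cdot2^{1/3}(hw)^{2/3}/\Gamma(2/3)\le3(hw)^{2/3}$. This proves (11).

*The number of probes.* Consider a round that starts with at most $hw$ waiting jobs on average, and let $L$ be its number of probes. Let $Z_0$ count these jobs and their descendants. Let $Z_j$ count the descendants of the $j$th probe. For $j\ge1$, (11) applies to $Z_j$ with $h=1$. Moreover, $Z_j$ is independent of the event $\{L>j\}$, which is decided before that probe is served.

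If $L>k$, the first $k$ waits contain no idle time, and $m\sum_{j\le k}j^2\ge mk^3/3$ user jobs are served before the $k$th probe. All of them are counted in $Z_0,\ldots,Z_{k-1}$. By subadditivity of the cube root,
$$\sum_{j=0}^{k-1}Z_j^{1/3}\ge(m/3)^{1/3}k\ge6(w\ell)^{1/3}k.$$
Apply this with $k=L'-1$, where $L'$ is the minimum of $L$ and a fixed integer, and take expectations. The independence noted above and (11) give
$$6\,\mathbb E(L'-1)\le3h^{2/3}+3\,\mathbb E(L'-1).$$
Removing the truncation, we get $\mathbb EL\le1+h^{2/3}$.

*The next round.* When the last probe is submitted, the queue has been running from empty for at most $mL^2$ time units. Given the history at the moment it emptied, the mean work that the probe finds is at most $2\sqrt m\,L$. The probe departs within a further $w$ time units.

Since $m\le649w^2$, the next round starts with a mean number of waiting jobs at most
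$$2\sqrt m\,\mathbb EL+w\le\big(1+51(1+h^{2/3})\big)w.$$
For $h=10^6$ this is less than $hw$. The first round starts empty, so by induction $h=10^6$ is valid for every round.

*The duration.* Let $S$ be the number of user jobs served before probe $L-1$, with $S=0$ if $L=1$. Then $S\le Z_0+\sum_{j\ge1}Z_j\mathbf 1\{L>j\}$, so $\mathbb ES\le(h+\mathbb EL)w/\epsilon$.

If $L\ge2$, then $mL^2\le4m(L-1)^2\le4S$. The round therefore lasts at most
$$sL+S+mL^2+1\le sL+5S+m+1.$$
Since $m\le649w/\epsilon$, its mean duration is at most $Cw/\epsilon$ for an absolute constant $C$. ∎
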